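\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inr}[1]{\langle #1\rangle}
\newcommand{\bj}{\mathbf j}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\tr}{tr}

\title{Collective Matrix Completion\\ with an Unknown Link in Every Column}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Collective matrix completion combines heterogeneous sources through a common low-rank matrix and one link function per source. Its fast rates of convergence assume that the links are known. We let every column have its own unknown monotone link, with slope bounded above and below, and we specify only the mean of each observation. No condition is placed on the singular values or singular vectors, and the links need not be identifiable. For a $d\times D$ matrix of latent rank $r$, $n$ observations and $\beta$-H\"older links, we show that the minimax rate for the mean matrix is $r(d+D)/n+(D/n)^{2\beta/(2\beta+1)}$, up to a logarithm. Our main result is an estimator that adapts to $r$ and $\beta$ and runs in polynomial time at every rank. Up to logarithms, it attains this rate for every bounded rank, and for every rank when the two terms are separated by a suitable power of $r$. For analytic links it attains the known-link rate $r(d+D)/n$ at all ranks and dimensions, again up to logarithms. The upper bounds extend to vector-valued variables.
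\end{abstract}

\section{Introduction}

A table that mixes ratings, counts and binary answers seldom has a low-rank mean. It is more plausible that the mean has low rank after each column has been put on a suitable scale. Alaya and Klopp \cite{AK} study this situation when each source follows a known exponential family, which fixes the scale. With $d$ rows, $D$ columns, rank $r$ and $n$ nearly uniform observations, their nuclear norm estimator converges at the optimal rate $r(d+D)/n$.

\paragraph{Motivations.}
Alaya and Klopp point out that known links are often unrealistic, and they also bound the excess risk for general losses. That bound is proportional to the rank of the population risk minimizer. If the loss does not match the link, this minimizer is a nonlinear function of the latent matrix and may have full rank. So it remains to decide whether sources can be pooled at a fast rate when their scales are unknown.

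The least restrictive model gives each column its own link. It is the model behind nonmetric factor analysis \cite{KS} and principal component analysis with optimal scaling \cite{Gifi}. Transposed, it describes a recommender system in which each user has a private rating scale \cite{KAG,GKG}. Least squares in this model is a nonconvex problem in a low-rank matrix and $D$ functions. A local analysis is also difficult, since very different parameters can produce the same mean.

\paragraph{Main contributions and related literature.}
We construct a polynomial-time estimator of the mean matrix and prove an oracle inequality for it (Theorem~\ref{thm:main}). Up to logarithmic factors, the consequences are as follows.
\begin{itemize}
\item For analytic links the rate is $r(d+D)/n$, as if all $D$ links were known.
\item For $\beta$-H\"older links, $\beta\ge1$, the minimax rate has the additional term $(D/n)^{2\beta/(2\beta+1)}$, the cost of one univariate regression per column. The estimator attains this rate for all bounded ranks.
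\item For links that are only bi-Lipschitz, it also attains the minimax rate at every rank when $d\ge D^{3/2}$, and for $r\le(n/D)^{1/9}$ when $d\le D$. It never loses more than a factor $\sqrt r$, and it is consistent as soon as $n\gg r(d+D)$.
\end{itemize}
To our knowledge, no polynomial-time method was known to reach these rates with column-specific links and general latent factors.

Recent work on generalized latent factor models gives entrywise guarantees and inference, with known links \cite{CL,HG}. Pairwise likelihoods remove an unknown base measure \cite{NZL,AZZZ}, but keep the canonical exponential form, which forces a binary column to be logistic. Copula methods allow column-specific transformations by assuming Gaussian latent variables \cite{ZU}.

Ganti, Balzano and Willett \cite{GBW} treat one unknown Lipschitz link, shared by all entries and possibly flat. Their bound needs spectral assumptions and contains the term $\sqrt{r/(d\wedge D)}$. The sign series method of \cite{LLZW} allows unknown transformations but relies on rank-constrained optimization. Singular value thresholding needs no model for the link \cite{Cha,Xu}. For square matrices its guarantee is of order $(D/n)^{2\beta/(2\beta+r)}$, with a logarithm raised to the power $r$ in the analytic case. In our bounds no exponent depends on $r$. With a single latent variable, statistical seriation allows arbitrary increasing columns \cite{FMR}, and optimal rates are attainable in polynomial time \cite{PCV}. Those methods use a total order on the rows, which is not available for several factors.

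Our method improves a current estimate repeatedly. The true links define an ideal correction, which is a small difference of two large unknown matrices. Bounding the two separately leads to slow rates. We show instead that polynomial features of a few random columns of the current estimate nearly span most latent columns, whatever the links are. This places the correction in an explicit convex set that shrinks with the current error.

Several ingredients have precedents. Using the inverse link to measure progress comes from the Isotron analysis \cite{KaS,KKKS}. The exchangeability argument for random columns is that of the sampling lemma \cite{GW}, and related arguments appear in matrix approximation \cite{CLM,CGK}. Reusing data by keeping descriptions short follows \cite{BEHW,DFH}.

\paragraph{Organization of the paper.}
Section~\ref{sec:model} describes the model. Section~\ref{sec:scalar} gives the estimator, its rates and the lower bound. Section~\ref{sec:vector} treats vector-valued variables. The appendices contain the proofs.

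\subsection{Preliminaries}

\paragraph{Notation.}
We write $A_j$ for the $j$-th column of $A$. The operator, Frobenius, nuclear and entrywise maximum norms are $\norm A$, $\norm A_F$, $\norm A_*$ and $\norm A_\infty$. For vectors, $\norm\cdot$ is the Euclidean norm. Throughout, $d,D\ge2$,
\[
N=d+D,\qquad L=1+\lceil\log_2D\rceil .
\]
For functions $f=(f_1,\dots,f_D)$, the matrix $f(A)$ has entries $f_j(A_{ij})$. The letter $c$ denotes positive constants that may change between occurrences. They depend only on the parameters $\sigma,\tau,\kappa$ below, and on $\beta,H,q$ where these appear. Running times count real arithmetic operations, with exact linear algebra.

\section{Collective matrix completion with unknown links}\label{sec:model}

Place the sources side by side in a matrix $X\in\R^{d\times D}$. We observe $B_{ij}$ and $B_{ij}X_{ij}$, where $B_{ij}$ is Bernoulli with parameter $\pi_{ij}$. All the variables $B_{ij}$ and $X_{ij}$ are independent. The target is $\Theta=\E X$.

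\begin{assumption}\label{as:sampling}
For some $p>0$ and $\tau\ge1$, we have $p\le\pi_{ij}\le\tau p$ for all $i,j$.
\end{assumption}

The probabilities, including $p$, are unknown. Set $n=pdD$ and $\norm A_\Pi^2=\sum_{ij}\pi_{ij}A_{ij}^2$.

\begin{assumption}\label{as:noise}
For all $i,j$, we have $|\Theta_{ij}|\le1$ and $\E\exp(|X_{ij}-\Theta_{ij}|/\sigma)\le2$.
\end{assumption}

The bound $1$ is a choice of units. The noise distribution may differ from entry to entry. It is convenient to describe a link through its inverse.

\begin{definition}
For $\kappa\ge1$, let $\mathcal F_\kappa$ be the set of functions $g:[-1,1]\to\R$ with
\[
\frac1\kappa\le\frac{g(x)-g(y)}{x-y}\le1\qquad(x\ne y).
\]
We say that $\Theta$ has latent rank at most $r$, with inverse links $f\in\mathcal F_\kappa^D$, if $\rk f(\Theta)\le r$.
\end{definition}

Multiplying a column by a nonzero number preserves the rank. Hence the upper slope $1$ is only a normalization, and decreasing links are covered too. In the exponential family model of \cite{AK}, the mean is $(G^v)'(M^v_{ij})$ with $L_\gamma^2\le(G^v)''\le U_\gamma^2$. This is a special case with $\kappa=U_\gamma^2/L_\gamma^2$.

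The latent matrix is not identifiable in general. For instance, if all columns of $\Theta$ are equal, any common transformation has rank at most one. This is why we estimate $\Theta$.

We measure regularity by polynomial approximation on $[-1,1]$:
\[
\eta_k(f)^2=\frac1D\sum_{j=1}^D\ \min_{\deg h<k}\norm{f_j-h}_\infty^2,\qquad k\ge1.
\]

\section{Scalar links}\label{sec:scalar}

\subsection{Estimation procedure}

The goodness-of-fit term is $\mathscr L(W)=\sum_{ij}B_{ij}(X_{ij}-W_{ij})^2$.

\paragraph{A seminorm built from the current estimate.}
Fix $A\in[-1,1]^{d\times D}$, an ordering $\bj=(j_1,\dots,j_D)$ of the columns, and integers $1\le k\le K$. Let
\[
\mathcal A_j^m=\{h(A_j):h\text{ a polynomial},\ \deg h<m\}\subset\R^d .
\]
For $0\le l<L$, let $P_l$ be the orthogonal projector onto $\sum_{t\le2^l\wedge D}\mathcal A_{j_t}^k$, and let $P_{-1}=0$. Define
\[
\mathcal Z_l=\operatorname{range}(P_l-P_{l-1}),\qquad
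\mathcal Y_j=\sum_{l=0}^{L-1}(I-P_l)\mathcal A_j^K .
\]
The spaces $\mathcal Z_l$ are mutually orthogonal, $\dim\mathcal Z_l\le k2^l$ and $\dim\mathcal Y_j\le KL$. For $T\in\R^{d\times D}$, set
\begin{equation}\label{eq:Omega}
\Omega(T)=\min\Big\{\sqrt N\norm U_*+\sum_{j,l}\sqrt{k2^l}\,\norm{z_{jl}}\Big\},
\end{equation}
where the minimum is over decompositions
\begin{equation}\label{eq:dec}
T_j=U_j+\sum_lz_{jl}+y_j,\qquad z_{jl}\in\mathcal Z_l,\quad y_j\in\mathcal Y_j .
\end{equation}
We fit the data over the convex set
\[
\mathscr C(A,\bj,k,K,\omega)=\{W:\norm W_\infty\le3,\ \Omega(W-A)\le\omega\}.
\]

\paragraph{Compression.}
Let $s$ be a positive integer, called the budget. Suppose that $W-A$ is given by a decomposition \eqref{eq:dec} whose cost in \eqref{eq:Omega} is at most $\omega$. We form $W^{\rm c}$ in three steps.
\begin{enumerate}
\item[(a)] Discard the singular components of $U$ with singular value at most $\sqrt N\,\omega/s$, and the vectors $z_{jl}$ with norm at most $\sqrt{k2^l}\,\omega/s$.
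\item[(b)] Write the remaining singular components as $u_av_a^\top$ with $\norm{v_a}=1$. Express the remaining $z_{jl}$ and all $y_j$ in orthonormal bases of $\mathcal Z_l$ and $\mathcal Y_j$, computed from $(A,\bj,k,K)$ by a fixed rule. Round the coordinates of all these vectors to multiples of $N^{-9}$.
\item[(c)] Add the resulting matrix to $A$ and clip the entries to $[-1,1]$.
\end{enumerate}

\paragraph{The estimator.}
Let $t_*=\lceil4\kappa\log N\rceil$, and let $\mathcal R$ be the set of powers of two in $[1,N^4]$. For each power of two $s\in[NL,N^3]$, set $K_s=\lfloor s/(DL)\rfloor$ and $A^{s,0}=0$. For $t=1,\dots,t_*$:
\begin{enumerate}
\item Draw $\lceil\log_2(Nt_*)\rceil$ fresh, independent, uniformly random orderings.
\item For each such ordering $\bj$, each $k\le K_s$ and each $\omega\in\mathcal R$, minimize $\mathscr L$ over $\mathscr C(A^{s,t-1},\bj,k,K_s,\omega)$ to additive accuracy $1$. Compress the solution with budget $s$.
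\item Let $A^{s,t}$ be the compressed candidate with the smallest value of $\mathscr L$.
\end{enumerate}
Finally,
\begin{equation}\label{eq:est}
\widehat\Theta=A^{\hat s,t_*},\qquad
\hat s\in\operatorname*{argmin}_s\big\{\mathscr L(A^{s,t_*})+c_0s\log^3N\big\}.
\end{equation}

In the variables $(U,z,y)$, each problem in step 2 is a semidefinite program of polynomial size. Its feasible set has polynomial radius and contains a ball of inverse polynomial radius around $0$. The number of programs is polynomial in $N$ and $\kappa$. The estimator is therefore computable in polynomial time. It uses neither the rank nor the smoothness of the links.

\subsection{Rates of convergence}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:sampling} and~\ref{as:noise} hold. There are constants $c_0,c$, depending only on $\sigma,\tau,\kappa$, for which the estimator \eqref{eq:est} has the following property. Let $f\in\mathcal F_\kappa^D$, let $r\ge1$ and $1\le k\le K$ be integers, and let $M$ satisfy $\rk M\le r$ and $\norm{f(\Theta)-M}_\infty\le1$. Then, with probability at least $1-2/N$,
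\begin{align}
\frac{\norm{\widehat\Theta-\Theta}_F^2}{dD}\le c\bigg\{&\frac{\norm{f(\Theta)-M}_F^2}{dD}+\eta_K(f)^2\nonumber\\
&+\frac{r(d+kD)+KD}{n}\log^4N+\eta_k(f)\sqrt{\frac{rN\log^4N}{n}}\bigg\}.\label{eq:main}
\end{align}
\end{theorem}

The first term vanishes when $M=f(\Theta)$, and otherwise allows for misspecification. The proof, in Appendix~\ref{app:main}, rests on three lemmas. The first is the main one. It bounds the seminorm of a difference by Frobenius norms of differences, with no reference to the size of $M$.

\begin{lemma}\label{lem:approx}
Fix $A,k,K$. Let $M,F,\widetilde F$ be fixed matrices with $\rk M\le r$, where $r\ge1$, and with $F_j\in\mathcal A_j^k$ and $\widetilde F_j\in\mathcal A_j^K$ for all $j$. For a uniformly random ordering, with probability at least $1/2$,
\[
\Omega(M-\widetilde F)\le3\sqrt{rLN}\,\norm{M-F}_F+4\sqrt{rLkD}\,\norm{M-\widetilde F}_F .
\]
\end{lemma}

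For a budget $s$, let $\mathcal S_s$ consist of $0$ and all compressed candidates that can occur in the $t_*$ rounds, for any data and any orderings. This set is deterministic.

\begin{lemma}\label{lem:compress}
We have $\log|\mathcal S_s|\le cs\log^2N$. Every compression performed by the algorithm satisfies
\[
\norm{W^{\rm c}-\Theta}_\Pi\le\norm{W-\Theta}_\Pi+\sqrt{\tau p}\,\big(\omega\sqrt{2/s}+1\big).
\]
\end{lemma}

Write $e(W)=\norm{W-\Theta}_\Pi^2$ and $\hat e(W)=\mathscr L(W)-\mathscr L(\Theta)$, so that $\E\,\hat e(W)=e(W)$.

\begin{lemma}\label{lem:dev}
Let Assumptions~\ref{as:sampling} and~\ref{as:noise} hold, $pN\ge\log N$ and $\epsilon\in(0,1)$. With probability at least $1-1/N$,
\begin{equation}\label{eq:dev}
|\hat e(W)-e(W)|\le\epsilon\,e(W)+\frac{p\omega^2}{s}+c_\epsilon s\log^3N
\end{equation}
simultaneously for all budgets $s$, all $A\in\mathcal S_s$, all orderings $\bj$, all $k\le K_s$, all $\omega\in\mathcal R\cup\{0\}$ and all $W\in\mathscr C(A,\bj,k,K_s,\omega)$. Here $c_\epsilon$ depends only on $\epsilon,\sigma,\tau,\kappa$.
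\end{lemma}

We now give the bound in closed form, starting with smooth links.

\begin{corollary}\label{cor:smooth}
Let Assumptions~\ref{as:sampling} and~\ref{as:noise} hold. Suppose that $\Theta$ has latent rank at most $r\ge1$, with inverse links satisfying $\norm{f_j^{(m)}}_\infty\le H^m(m!)^2$ for some $H\ge1$ and all $j$ and $m\ge1$. Then, with probability at least $1-2/N$,
\[
\frac{\norm{\widehat\Theta-\Theta}_F^2}{dD}\le c\,\frac{r(d+D\log^2N)\log^4N}{n}.
\]
\end{corollary}

\begin{remark}
This covers any link that is analytic with positive derivative near a compact parameter interval, such as the logistic, probit and exponential links. Indeed, let $g$ be its inverse and $I$ the range of the means. Take a cutoff $\chi$ of Gevrey order $2$ that equals $1$ on $I$ and is supported near $I$. A primitive of $\chi g'+1-\chi$ extends $g$ from $I$ to $[-1,1]$. After rescaling, it meets the hypothesis for some $\kappa$ and $H$.
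\end{remark}

For $\beta\ge1$ and $H\ge1$, put $m=\lceil\beta\rceil-1$. Let $\mathcal H_\beta$ consist of the $g\in\mathcal F_\kappa$ whose derivatives of orders $1,\dots,m$ are bounded by $H$ and which satisfy $|g^{(m)}(x)-g^{(m)}(y)|\le H|x-y|^{\beta-m}$. In particular, $\mathcal H_1=\mathcal F_\kappa$. Let $\mathcal M_\beta(r)$ be the set of $\Theta\in[-1,1]^{d\times D}$ of latent rank at most $r$ with inverse links in $\mathcal H_\beta$. Define
\[
\psi_1=\frac{r(d+D)}n,\qquad\psi_2=\Big(\frac Dn\Big)^{\frac{2\beta}{2\beta+1}},\qquad\psi=\psi_1+\psi_2 .
\]

\begin{corollary}\label{cor:holder}
Let Assumptions~\ref{as:sampling} and~\ref{as:noise} hold, and let $\Theta\in\mathcal M_\beta(r)$, $r\ge1$. With probability at least $1-2/N$,
\[
\frac{\norm{\widehat\Theta-\Theta}_F^2}{dD}\le c\Big(\psi+r^{\frac\beta{\beta+1}}\psi_1^{\frac1{2\beta+2}}\psi_2^{\frac{2\beta+1}{2\beta+2}}\Big)\log^4N .
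\]
The right side is always at most $c\,r^{\beta/(\beta+1)}\psi\log^4N$. It is at most $c\,\psi\log^4N$ unless
\begin{equation}\label{eq:window}
r^{-2\beta}<\psi_1/\psi_2<r^{2\beta/(2\beta+1)} .
\end{equation}
\end{corollary}

The next theorem shows that $\psi$ is the correct benchmark.

\begin{theorem}\label{thm:minimax}
Let $\pi_{ij}=p$, let the noise be standard Gaussian, and let $\kappa\ge2$ and $1\le r\le d\wedge D$. Then
\[
c^{-1}(\psi\wedge1)\le\inf_{\widetilde\Theta}\sup_{\Theta\in\mathcal M_\beta(r)}\frac{\E\norm{\widetilde\Theta-\Theta}_F^2}{dD}\le c\,\psi\log N,
\]
where the infimum is over all estimators. The lower bound $c^{-1}(\psi_1\wedge1)$ holds even if all links are known to be the identity.
\end{theorem}

\begin{remark}
Thus Corollary~\ref{cor:smooth} is optimal up to logarithms for every rank and shape. So is Corollary~\ref{cor:holder} when $r$ is bounded or polylogarithmic, and whenever \eqref{eq:window} fails.

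For $\beta=1$ we have $\psi_1/\psi_2=r(N/D)(D/n)^{1/3}$. If $d\ge D^{3/2}$, this ratio is at least $r$, because $n/D\le d$. If $d\le D$ and $r\le(n/D)^{1/9}$, it is at most $2r^{-2}$. In both cases the bound is $c\,\psi\log^4N$. Finally, since $D\le N$, the bound for $\beta=1$ never exceeds $c\,\psi_1^{2/3}\log^4N$ when $\psi_1\le1$.
\end{remark}

\section{Vector-valued links}\label{sec:vector}

A categorical variable occupies several columns, and its link may mix their latent values. To allow this, partition the columns into known blocks of size at most $q$.

\begin{assumption}\label{as:block}
For each row $i$ and block $J$, the masks $B_{ij}$, $j\in J$, coincide. These common masks and the vectors $(X_{ij})_{j\in J}$ are jointly independent. The coordinates of one such vector may be dependent.
\end{assumption}

This replaces the independence required in Section~\ref{sec:model}. Each block has an unknown inverse link $f_J:[-1,1]^J\to\R^J$, applied row by row, such that
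\begin{equation}\label{eq:vec}
\norm{x-y-(f_J(x)-f_J(y))}\le(1-1/\kappa)\norm{x-y}.
\end{equation}
If a map is $\ell$-Lipschitz and $\alpha$-strongly monotone, multiplying it by $\alpha/\ell^2$ gives \eqref{eq:vec} with $\kappa=2\ell^2/\alpha^2$.

In the definitions of $\mathcal A_j^m$ and $\eta_m$, replace polynomials of degree less than $m$ by the span of the first $m$ monomials, ordered by degree, in the variables of the block containing $j$. In the definition of $\mathscr C$, replace $3$ by $6\sqrt q$.

\begin{theorem}\label{thm:vector}
Let Assumptions~\ref{as:sampling}, \ref{as:noise} and~\ref{as:block} hold. With these changes, Theorem~\ref{thm:main} holds for all $f$ satisfying \eqref{eq:vec}, with constants that also depend on $q$.
\end{theorem}

In particular, suppose that polynomials of polylogarithmic degree approximate the inverse links within $1/N$. Taking $k=K$ polylogarithmic, we again obtain the rate $r(d+D)/n$ up to logarithms.

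\section{Conclusion}

Heterogeneous columns can be pooled at fast rates, in polynomial time, without knowing any of their links. Smooth links cost only logarithmic factors. Rougher links add the cost of one univariate regression per column.

The results have limits. Within the range \eqref{eq:window}, we do not know whether the remaining factor, at most $r^{\beta/(\beta+1)}$, can be removed in polynomial time. We assume nearly uniform sampling, which is more restrictive than the sampling condition of \cite{AK}, and we exclude flat links. We have not optimized the logarithms or the running time, and we report no experiments.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\Psi$ be the expression in braces in \eqref{eq:main}. The left side is at most $4$, so we may assume that $\Psi$ is smaller than any given constant. In particular, $n\ge N\log^4N$, which implies $pN\ge\log N$. Write $\eta_m=\eta_m(f)$ and
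\[
\Gamma=rL(d+kD),\qquad b=\sqrt p\,\norm{f(\Theta)-M}_F+\sqrt n\,\eta_K .
\]
For a large constant $c_1$, chosen below, let
\[
s_0=\max\Big\{c_1\Gamma,\ KDL,\ \eta_k\sqrt{rLNn}\,\log^{-3/2}N\Big\}.
\]
Then $s_0\ge NL$ and $s_0\log^3N\le c\,c_1n\Psi$. For small $\Psi$ we therefore have $s_0\le n\le N^2$, and the algorithm uses some budget $s\in[s_0,2s_0]$. Fix it, note that $K_s\ge K$, and put $\zeta=s\log^3N$.

Set $\epsilon=1/(8\kappa)$ and $c_0=c_\epsilon$. Taking $W=A$ and $\omega=0$ in Lemma~\ref{lem:dev} gives, on the event of that lemma,
\begin{equation}\label{eq:single}
|\hat e(A)-e(A)|\le\epsilon\,e(A)+c_0s'\log^3N\qquad\text{for every budget $s'$ and }A\in\mathcal S_{s'}.
\end{equation}

\medskip\noindent\emph{Step 1: an ideal correction.}
Consider round $t$. Let $A=A^{s,t-1}$, $a=\norm{\Theta-A}_\Pi$ and $T^\circ=f(\Theta)-f(A)$. Each entry of $T^\circ$ equals the corresponding entry of $\Theta-A$ times a number in $[1/\kappa,1]$. Hence $\norm{A+T^\circ}_\infty\le1$ and
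\begin{equation}\label{eq:ideal}
\norm{A+T^\circ-\Theta}_\Pi\le(1-1/\kappa)a,\qquad\sqrt p\,\norm{T^\circ}_F\le a .
\end{equation}
Let $h_j$ and $\tilde h_j$ be best uniform approximations of $f_j$ of degrees less than $k$ and $K$. Both have error at most $1$, since the constant $f_j(0)$ does. Put $F=h(A)$, $\widetilde F=\tilde h(A)$ and
\[
W^*=A+M-\widetilde F=(A+T^\circ)+(M-f(\Theta))+(f(A)-\widetilde F).
\]
Then $\norm{W^*}_\infty\le3$ and $\norm{W^*-\Theta}_\Pi\le(1-1/\kappa)a+\sqrt\tau\,b$. Thus
\begin{equation}\label{eq:Wstar}
e(W^*)\le(1+\epsilon)(1-1/\kappa)^2a^2+cb^2 .
\end{equation}
The same decomposition, and its analogue for $F$, give
\begin{equation}\label{eq:sizes}
\sqrt p\,\norm{M-\widetilde F}_F\le a+b,\qquad\sqrt p\,\norm{M-F}_F\le a+b+\sqrt n\,\eta_k .
\end{equation}

\medskip\noindent\emph{Step 2: the correction is feasible.}
Condition on the data and on the earlier orderings. This fixes $A,F,\widetilde F$, so Lemma~\ref{lem:approx}, with $K_s$ in place of $K$, applies to each fresh ordering. Except with probability $1/(Nt_*)$, one of them, say $\bj$, satisfies
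\[
\Omega(W^*-A)\le\omega^*:=3\sqrt{rLN}\,\norm{M-F}_F+4\sqrt{rLkD}\,\norm{M-\widetilde F}_F .
\]
With probability at least $1-2/N$, this happens in every round and the event of Lemma~\ref{lem:dev} holds. We work on this intersection.

The entries of $M-F$ and $M-\widetilde F$ are bounded by $4$. So $\omega^*\le14N\sqrt\Gamma\le N^{5/2}$ once $c_1\ge196$, and there is $\omega\in\mathcal R$ with $\omega^*\le\omega\le2\omega^*+1$. For this value, $W^*\in\mathscr C(A,\bj,k,K_s,\omega)$. By \eqref{eq:sizes} and the choice of $s$,
\[
\sqrt p\,\omega^*\le7\sqrt\Gamma\,(a+b)+3\eta_k\sqrt{rLNn}\le7\sqrt{s/c_1}\,(a+b)+3\sqrt{s\zeta}.
\]
Consequently,
\begin{equation}\label{eq:nu}
\nu:=\frac{p\omega^2}s\le\frac c{c_1}a^2+c(b^2+\zeta).
\end{equation}

\medskip\noindent\emph{Step 3: contraction.}
Let $W$ be the solution computed for $(\bj,k,\omega)$. We have $\hat e(W)\le\hat e(W^*)+1$ and $\hat e(A^{s,t})\le\hat e(W^{\rm c})$. Lemma~\ref{lem:dev}, Lemma~\ref{lem:compress} and \eqref{eq:single} give, in turn,
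\begin{align*}
(1-\epsilon)e(W)&\le(1+\epsilon)e(W^*)+2\nu+c\zeta,\\
e(W^{\rm c})&\le(1+\epsilon)e(W)+c(\nu+1),\\
(1-\epsilon)e(A^{s,t})&\le(1+\epsilon)e(W^{\rm c})+c\zeta .
\end{align*}
Combine these with \eqref{eq:Wstar} and \eqref{eq:nu}. Since
\[
\frac{(1+\epsilon)^4}{(1-\epsilon)^2}(1-1/\kappa)^2\le\exp(8\epsilon-2/\kappa)=\exp(-1/\kappa),
\]
we get $e(A^{s,t})\le(\exp(-1/\kappa)+c/c_1)a^2+c(b^2+\zeta)$, where $c$ does not depend on $c_1$. For $c_1$ large enough,
\[
e(A^{s,t})\le\exp\big(-1/(2\kappa)\big)\,e(A^{s,t-1})+c(b^2+\zeta).
\]
As $e(0)\le N^2$ and $t_*\ge4\kappa\log N$, iteration yields $e(A^{s,t_*})\le c(b^2+\zeta)$.

\medskip\noindent\emph{Step 4: choice of the budget.}
By \eqref{eq:single} and \eqref{eq:est},
\[
(1-\epsilon)e(\widehat\Theta)\le\hat e(\widehat\Theta)+c_0\hat s\log^3N\le\hat e(A^{s,t_*})+c_0\zeta\le(1+\epsilon)e(A^{s,t_*})+2c_0\zeta .
\]
The right side is at most $c(b^2+\zeta)\le cn\Psi$. The inequality $e(\widehat\Theta)\ge p\norm{\widehat\Theta-\Theta}_F^2$ completes the proof. \qed

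\subsection{Proof of Lemma~\ref{lem:approx}}

Let $l(j)$ be the least $l\ge0$ such that
\[
\norm{(I-P_l)F_j}\le2\norm{M_j-F_j}.
\]
It exists because $P_{L-1}F_j=F_j$.

Fix $1\le l<L$ and let $m=2^{l-1}<D$. Call $j$ \emph{far} if the distance from $F_j$ to the span of $F_{j_1},\dots,F_{j_m}$ exceeds $2\norm{M_j-F_j}$. This span lies in the range of $P_{l-1}$, so every $j$ with $l(j)\ge l$ is far. None of $j_1,\dots,j_m$ is far, and $j_{m+1}$ is uniform among the other indices. The expected number of far indices is therefore $(D-m)\P(j_{m+1}\text{ is far})$.

Given the set $\{j_1,\dots,j_{m+1}\}$, the index $j_{m+1}$ is uniform in it. Lemma~\ref{lem:loo} in Appendix~\ref{app:tech} then gives $\P(j_{m+1}\text{ is far})\le2r/(m+1)$. It follows that
\[
\E\sum_j2^{l(j)}\le D+\sum_{l=1}^{L-1}2^l\,\frac{2rD}{2^{l-1}}\le4rDL .
\]
By Markov's inequality, $\sum_j2^{l(j)}\le8rDL$ with probability at least $1/2$.

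On this event, decompose $T=M-\widetilde F$ as in \eqref{eq:dec} by
\[
U_j=(I-P_{l(j)})M_j,\qquad z_{jl}=\mathbf 1_{\{l\le l(j)\}}(P_l-P_{l-1})T_j,\qquad y_j=-(I-P_{l(j)})\widetilde F_j .
\]
The columns of $U$ with a given value of $l(j)$ span at most $r$ dimensions, so $\rk U\le rL$. Also,
\[
\norm{U_j}\le\norm{M_j-F_j}+\norm{(I-P_{l(j)})F_j}\le3\norm{M_j-F_j}.
\]
Hence $\norm U_*\le3\sqrt{rL}\,\norm{M-F}_F$. Finally, orthogonality and the Cauchy--Schwarz inequality give
\[
\sum_{j,l}\sqrt{k2^l}\,\norm{z_{jl}}\le\Big(2k\sum_j2^{l(j)}\Big)^{1/2}\norm T_F\le4\sqrt{rLkD}\,\norm T_F .
\]
Adding the two costs proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:compress}}

Each retained singular component contributes more than $N\omega/s$ to the cost in \eqref{eq:Omega} and has $N$ coordinates. Each retained $z_{jl}$ contributes more than $k2^l\omega/s$ and has at most $k2^l$ coordinates. Together they thus have at most $s$ coordinates. The vectors $y_j$ have at most $K_sLD\le s$ more. All coordinates are bounded by $\norm{W-A}_F+\omega\le cN^4$.

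Given $A$, the output is determined by the ordering, the value of $k$, the retained rank, the set of retained pairs $(j,l)$ and the rounded coordinates. The number of possible outputs is at most
\[
D!\cdot N^3\cdot N\cdot2^{DL}\cdot(cN^{13})^{2s}\le\exp(cs\log N),
\]
because $s\ge NL$. Iterating over $t_*$ rounds proves the first claim.

The squares of the discarded singular values and the squared norms of the discarded $z_{jl}$ sum to at most $(\omega/s)\,\omega$. As the spaces $\mathcal Z_l$ are orthogonal, step (a) changes the matrix by at most $\omega\sqrt{2/s}$ in Frobenius norm. Rounding one coordinate changes it by at most $2N^4N^{-9}$, so step (b) changes it by at most $4sN^{-5}\le1$. Clipping does not increase the distance of any entry to $\Theta_{ij}$. The second claim follows from $\norm\cdot_\Pi\le\sqrt{\tau p}\,\norm\cdot_F$. \qed

\subsection{Proof of Lemma~\ref{lem:dev}}

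Fix $s,A,\bj,k,\omega$ and $u\ge1$. Let $\mathscr C_u$ be the set of $W\in\mathscr C(A,\bj,k,K_s,\omega)$ with $e(W)\le u$, which we may assume nonempty. Put $\Xi=\sup_{W\in\mathscr C_u}|\hat e(W)-e(W)|$. By continuity, the supremum can be taken over a countable subset.

\medskip\noindent\emph{Step 1: reduction to a linear process.}
The function
\[
\phi_{ij}(w)=B_{ij}\big[(X_{ij}-w)^2-(X_{ij}-\Theta_{ij})^2\big]
\]
vanishes at $\Theta_{ij}$ and is Lipschitz on $[-3,3]$ with constant $\rho_{ij}=2B_{ij}(|X_{ij}|+3)$. Let $\Sigma_{ij}=\varepsilon_{ij}\rho_{ij}$, with independent Rademacher signs. These variables are independent and symmetric, and
\begin{equation}\label{eq:mom}
\E|\Sigma_{ij}|^m\le p\,m!\,c^m\qquad(m\ge1).
\end{equation}
Fix $W^0\in\mathscr C_u$. Symmetrization and contraction \cite[Lemma 6.3 and Theorem 4.12]{LT} give
\[
\E\,\Xi\le4\,\E\sup_{W\in\mathscr C_u}|\inr{\Sigma,W-\Theta}|\le c\sqrt u+4\,\E\sup_T|\inr{\Sigma,T}|,
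\]
where $T=W-W^0$ satisfies $\norm T_\infty\le6$, $\norm T_F\le2\sqrt{u/p}$ and $\Omega(T)\le2\omega$.

\medskip\noindent\emph{Step 2: the expectation.}
Let $V_j$ be the orthogonal projector onto $\mathcal Y_j$, and let
\[
S_{jl}=(k2^l)^{-1/2}(P_l-P_{l-1})(I-V_j),\qquad\text{so that}\quad\norm{S_{jl}}_F\le1 .
\]
Write $\mathbf e_i$ for the standard basis vectors. Call $(i,j)$ \emph{heavy} if $\sum_l\norm{S_{jl}\mathbf e_i}^2>p/\log N$. There are at most $DL\log N/p$ heavy positions. By \eqref{eq:mom} and $\norm T_\infty\le6$, they contribute at most $cDL\log N$ to the expected supremum.

Let $\Sigma'$ be $\Sigma$ with the heavy entries set to zero, and let $G$ have columns $G_j=(I-V_j)\Sigma_j'$. Then
\[
\inr{\Sigma',T}=\sum_j\inr{V_j\Sigma_j',T_j}+\inr{G,T}.
\]
Since $\E\sum_j\norm{V_j\Sigma_j'}^2\le cpK_sLD\le cps$, the first term contributes at most $c\sqrt{us}$. Since $G_j\perp\mathcal Y_j$, the definition of $\Omega$ gives
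\[
|\inr{G,T}|\le2\omega\Lambda,\qquad\Lambda=\max\Big\{\frac{\norm G}{\sqrt N},\ \max_{j,l}\norm{S_{jl}\Sigma_j'}\Big\}.
\]

We apply Proposition~\ref{prop:tropp} to each term of $\Lambda$, summing over positions that are not heavy. For $G/\sqrt N$, the coefficient matrices are $(I-V_j)\mathbf e_i\mathbf e_j^\top/\sqrt N$. Their norms are at most $N^{-1/2}\le\sqrt{p/\log N}$, and the two variance sums have norms at most $D/N$ and $d/N$. For $S_{jl}\Sigma_j'$, the coefficients are the vectors $S_{jl}\mathbf e_i$. Their norms are at most $\sqrt{p/\log N}$, and their squared norms sum to at most $1$. A union bound yields, for $x>0$,
\[
\P\Big(\Lambda\ge c\sqrt p\,\big(\sqrt x+x/\sqrt{\log N}\big)\Big)\le(1+DL)N\exp(-x).
\]
Integration gives $\E\Lambda\le c\sqrt{p\log N}$. Altogether,
\[
\E\,\Xi\le c\big(\sqrt{us}+\omega\sqrt{p\log N}+s\log N\big).
\]

\medskip\noindent\emph{Step 3: concentration and union bound.}
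For $W\in\mathscr C_u$ we have $\sum_{ij}\E\phi_{ij}(W_{ij})^2\le cu$. The centered summands are bounded by $4(\rho_{ij}+\E\rho_{ij})$, and the maximum of these bounds has sub-exponential norm at most $c\log N$. By Proposition~\ref{prop:adam}, for $x\ge s$ and with probability at least $1-4\exp(-x)$,
\begin{equation}\label{eq:conc}
\Xi\le c\big(\sqrt{ux}+\omega\sqrt{p\log N}+x\log N\big).
\end{equation}

Always $e(W)\le cN^2$, so it is enough to let $u$ range over $O(\log N)$ powers of two. For a given $s$, Lemma~\ref{lem:compress} bounds the number of choices of $(A,\bj,k,\omega,u)$ by $\exp(cs\log^2N)$. Take $x=c's\log^2N$ with $c'$ large. Then \eqref{eq:conc} holds for all choices and all budgets, except with probability $\sum_s\exp(-s)\le1/N$.

Given $W$, choose $u\le\max\{1,2e(W)\}$ with $e(W)\le u$. We conclude using
\[
c\sqrt{ux}\le\epsilon\,e(W)+c_\epsilon x,\qquad c\,\omega\sqrt{p\log N}\le p\omega^2/s+c^2s\log N,
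\]
and enlarging $c_\epsilon$. \qed

\subsection{Proofs of Corollaries~\ref{cor:smooth} and~\ref{cor:holder}}

Take $M=f(\Theta)$. We use two forms of Jackson's theorem \cite[Chapter 4]{Che}. For $k\ge2m$, a function $g\in C^m[-1,1]$ is within $(\pi/k)^m\norm{g^{(m)}}_\infty$ of a polynomial of degree less than $k$. A function in $\mathcal H_\beta$ is within $ck^{-\beta}$ of such a polynomial for every $k\ge1$.

For Corollary~\ref{cor:smooth}, let $m=\lceil2\log N\rceil$ and $k=K=\lceil3\pi Hm^2\rceil$. Then $\eta_k\le(\pi Hm^2/k)^m\le N^{-2}$. The last term of \eqref{eq:main} is at most $\eta_k^2+rN\log^4N/n$, and $\eta_k^2\le1/n$. The claim follows.

For Corollary~\ref{cor:holder}, let
\[
k_*=\Big(\frac{n\sqrt{\psi_1}}{rD}\Big)^{\frac1{\beta+1}},\qquad k=\lceil k_*\rceil,\qquad K=k\vee\big\lceil(n/D)^{\frac1{2\beta+1}}\big\rceil .
\]
Then \eqref{eq:main} is at most $c\,(\psi+rk_*D/n+k_*^{-\beta}\sqrt{\psi_1})\log^4N$, and
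\[
\frac{rk_*D}n=k_*^{-\beta}\sqrt{\psi_1}=r^{\frac\beta{\beta+1}}\psi_1^{\frac1{2\beta+2}}\psi_2^{\frac{2\beta+1}{2\beta+2}} .
\]
This quantity is always at most $r^{\beta/(\beta+1)}\psi$. It is at most $\psi_2$ if $\psi_1/\psi_2\le r^{-2\beta}$, and at most $\psi_1$ if $\psi_1/\psi_2\ge r^{2\beta/(2\beta+1)}$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

\noindent\emph{Lower bound.}
We use Assouad's lemma \cite[Section 2.7.2]{Tsy} in the following form. Suppose that on each of several disjoint cells of positions, $\Theta$ can take either of two values, with all combinations allowed. Let $\Delta_a$ be the Euclidean distance between the two values on cell $a$. Switching that cell gives Kullback--Leibler divergence $p\Delta_a^2/2$. If these divergences are bounded by a constant, the minimax squared Frobenius risk is at least $c^{-1}\sum_a\Delta_a^2$.

First take identity links. By symmetry, suppose that $d\ge D$. Form $r$ groups of $w=\lfloor D/r\rfloor$ columns and set the other columns to zero. On each cell formed by a row and a group, let $\Theta$ be constant, equal to $\pm\delta$, where $\delta^2=1\wedge(pw)^{-1}$. The rank is at most $r$ and $rw\ge D/2$. This gives the lower bound $c^{-1}\delta^2\ge c^{-1}(1\wedge\psi_1)$.

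Since $\psi_1\ge1/(pd)$, it remains to obtain the term $\psi_2$ when $pd$ exceeds a large constant. Let $Q=\lceil(pd)^{1/(2\beta+1)}\rceil$, so that $d/Q\ge6$. Put $x_i=i/d$ and $M_{ij}=3x_i/4$. Fix a smooth $\varphi:\R\to[0,1]$, supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. For bits $b_{ja}\in\{0,1\}$, define
\[
f_j(x)=\frac34\Big(x+\theta Q^{-\beta}\sum_{a=0}^{Q-1}b_{ja}\varphi(Qx-a)\Big),\qquad\Theta_{ij}=f_j^{-1}(M_{ij}).
\]
For a small constant $\theta\in(0,1/12]$ we have $f_j\in\mathcal H_\beta$, and $\frac43f_j$ maps each interval $[a/Q,(a+1)/Q]$ onto itself. Thus $\Theta\in\mathcal M_\beta(1)$. For $x_i$ in this interval, $\Theta_{ij}$ depends only on $b_{ja}$, and
\[
x_i-\Theta_{ij}=b_{ja}\theta Q^{-\beta}\varphi(Q\Theta_{ij}-a).
\]
The difference lies in $[0,\theta Q^{-\beta}]$. If $b_{ja}=1$ and $x_i$ is in the middle third of the interval, it equals $\theta Q^{-\beta}$. So each of these $DQ$ cells has squared distance of order $dQ^{-2\beta-1}\le1/p$. Assouad's lemma gives the lower bound $c^{-1}Q^{-2\beta}\ge c^{-1}\psi_2$.

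\medskip\noindent\emph{Upper bound.}
We may assume $n\ge D$. Replacing $f_j$ by $f_j-f_j(0)$ makes $M=f(\Theta)$ a matrix of rank at most $r+1$ with entries in $[-1,1]$. If two pairs $(M,f)$ are within $\delta$ in the maximum norm, their means are within $2\kappa\delta$.

For $\delta\le1$, rounding singular value decompositions shows that these matrices have $\delta$-entropy at most $crN\log(N/\delta)$. A bounded H\"older ball on an interval has $\delta$-entropy at most $c\delta^{-1/\beta}$ \cite[Theorem 2.7.1]{VW}. With $\delta=\sqrt{\psi_2}\ge1/N$, the class $\mathcal M_\beta(r)$ therefore has a $c\delta$-net in the maximum norm whose cardinality has logarithm at most $cn\psi\log N$.

For each $W$ in the net, Bernstein's inequality gives $|\hat e(W)-e(W)|\le e(W)/2+cx$ with probability at least $1-2\exp(-x)$. By a union bound and integration, the minimizer $\widetilde\Theta$ of $\mathscr L$ over the net satisfies $\E\,e(\widetilde\Theta)\le cn\psi\log N$. \qed

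\subsection{Proof of Theorem~\ref{thm:vector}}

The proofs of Lemmas~\ref{lem:approx} and~\ref{lem:compress} use only that $\mathcal A_j^m$ is a subspace of dimension at most $m$ determined by $A$. They remain valid.

For Lemma~\ref{lem:dev}, split the columns into $q$ classes, each containing at most one column of each block. Then $\hat e-e$ is a sum of $q$ processes, each with independent summands. The proof of \eqref{eq:conc} applies to each process, with $\Sigma$ set to zero outside its class and with constants adjusted to the radius $6\sqrt q$. Summing the $q$ bounds proves the lemma.

In the proof of Theorem~\ref{thm:main}, $\pi_{ij}$ is constant on each row of a block. Hence \eqref{eq:vec} gives the first inequality in \eqref{eq:ideal}. The second holds with $2a$ in place of $a$, because $f_J$ is $2$-Lipschitz. Moreover, $\norm{A+T^\circ}_\infty\le1+2\sqrt q$, and each coordinate of $f_J$ is within $2\sqrt q$ of a constant. So $\norm{W^*}_\infty\le2+4\sqrt q\le6\sqrt q$. The remaining steps change only in their constants. \qed

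\section{Technical lemmas}\label{app:tech}

\begin{lemma}\label{lem:loo}
Let $(F_j)_{j\in I}$ and $(M_j)_{j\in I}$ be finite families in $\R^d$, where the $M_j$ span at most $r$ dimensions. Let $\delta_j$ be the distance from $F_j$ to the span of $\{F_t:t\in I\setminus\{j\}\}$. Then at most $2r$ indices satisfy $\delta_j>2\norm{F_j-M_j}$.
\end{lemma}

\begin{proof}
Suppose there are $m$ such indices. For each of them, let $v_j$ be the unit vector along the component of $F_j$ orthogonal to the other $F_t$. Form the $d\times m$ matrices $V$, $M'$ and $E$ with columns $v_j$, $M_j/\delta_j$ and $(F_j-M_j)/\delta_j$. Then
\[
V^\top(M'+E)=I_m,\qquad\norm V_F=\sqrt m,\qquad\norm E_F\le\sqrt m/2 .
\]
Let $R$ be the orthogonal projector onto the kernel of $M'$. Then $R=V^\top ER$, and so
\[
m-r\le\tr R=\tr(V^\top ER)\le\norm V_F\norm E_F\le m/2 .\qedhere
\]
\end{proof}

We also use two published inequalities. The first follows from \cite[Theorem 6.2]{Tro} by self-adjoint dilation.

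\begin{proposition}\label{prop:tropp}
Let $\xi_a$ be finitely many independent symmetric variables with $\E|\xi_a|^m\le p\,m!\,c_2^m$ for all $m\ge2$. Let $C_a$ be fixed $d_1\times d_2$ matrices with $\norm{C_a}\le h$, $\norm{\sum_aC_aC_a^\top}\le v$ and $\norm{\sum_aC_a^\top C_a}\le v$. There is a constant $c$, depending only on $c_2$, such that for all $x>0$,
\[
\P\Big(\Big\|\sum_a\xi_aC_a\Big\|>c(\sqrt{pvx}+hx)\Big)\le(d_1+d_2)\exp(-x).
\]
\end{proposition}

The second is \cite[Theorem 4]{Ada}. The sub-exponential norm of a variable $Y$ is $\inf\{t>0:\E\exp(|Y|/t)\le2\}$.

\begin{proposition}\label{prop:adam}
Let $Y_1,\dots,Y_m$ be independent, and let $\mathcal G$ be a countable class of functions with $\E g(Y_a)=0$ for all $g$ and $a$. Put $\Xi=\sup_g|\sum_ag(Y_a)|$ and $v=\sup_g\sum_a\E g(Y_a)^2$. Suppose that $\max_a\sup_g|g(Y_a)|$ has sub-exponential norm at most $h$. There is an absolute constant $c$ such that for all $x>0$,
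\[
\P\big(\Xi>2\,\E\,\Xi+c(\sqrt{vx}+hx)\big)\le4\exp(-x).
\]
\end{proposition}

\end{document}
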